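# A Single Atom in Front of a Mirror is a Universal Quantum Computer

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-level atom in front of a mirror was recently shown to be a universal reservoir computer, in a linear limit that classical optics can reproduce. We prove that the saturable atom is a universal quantum computer. Its coupling to the waveguide is symmetric and always on, it has no metastable levels, and there are no optical switches. The outgoing light passes through a fixed interferometer onto four photon counters, and a classical controller uses the counts to choose the laser pulses. Any nearest-neighbour circuit of width $n$ and depth $D$ is sampled to accuracy $\epsilon$ in $O(n+D)$ round trips, each lasting $O(n\log(nD/\epsilon))$ atomic lifetimes, with polynomially fast pulses. The entangling gates are spontaneous-emission events. The construction tolerates a constant fraction of lost and undetected photons. Consequently, the atom–mirror device has no efficient real-time classical emulation unless BPP = BQP.

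## 1 Introduction

Can an atom in front of a mirror compute anything that classical optics cannot? Ehlers et al. [1] proposed this device as a minimal learning machine and proved that it is a universal reservoir computer. Their theorem holds in the limit in which the atom responds linearly. They claim no quantum advantage, and they record the resulting objection (Sec. S.12 of [1]): their theorem would hold equally for a classical optical network, and it does not reach the regime in which the atom saturates.

There are good reasons to expect little from the saturable atom. It loses its state within a lifetime $1/\gamma$ and cannot be decoupled from the waveguide. Half of its emission goes directly to the detector. A photon returning from the mirror gets one chance to interact before it leaves. Passive scattering from two-level emitters is also known to give photonic gates of limited fidelity [2].

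The known single-emitter quantum computers avoid these obstacles by adding hardware. Pichler et al. [3] use a four-level emitter with two metastable states, chiral coupling or a switchable mirror, and photon measurements in adaptively chosen bases. Bartlett et al. [4] use a three-level atom and optical switches. The fault-tolerant scheme of Wan et al. [5] uses two delay lines and a controlled qubit that applies gates to the passing photons.

In this work we show that the bare two-level atom suffices. The only quantity varied during a computation is the laser amplitude, and the number of qubits is set by the distance to the mirror (Box 1).

Two earlier ideas are essential. Grimsmo [6] mapped delayed feedback onto a cascaded chain of copies of the atom, and Vodenkova et al. [7] recently used this mapping for analog simulation of dissipative spin chains. Santos et al. [8] observed that suitably detected quantum jumps can be unitary and entangling. Their scheme uses one three-level emitter per qubit, and beam splitters that are removed after a click.

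Three things are new here. Laser pulses alone make the jumps of a two-level atom unitary, and switch the entangling jumps on and off. A drifting register overcomes the fact that each copy of the atom learns of its own errors one round trip too late. A staggered form of the mapping makes the delay proportional to the circuit's width, with only logarithmic dependence on its depth.

> **Box 1 | The computer in plain terms.** *Qubits:* the atom on successive round trips behaves as a chain of different atoms, each coupled to the next by the light it sends to the mirror. *Protection:* rapid $\pi$ pulses split the fluorescence into spectral lines. A click on a line reveals nothing about the qubit and applies a known Pauli operator. *Gates:* a detected photon was emitted either just now or one round trip ago. If the laser puts the two emissions on different lines, the click identifies the source. If it puts them on the same line, a quarter cycle out of phase, the click applies a maximally entangling unitary. *Readout:* the $\pi$ pulses stop and the atom decays.

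## 2 Results

### 2.1 The device and its controller

The atom has ground state $|0\rangle$, excited state $|1\rangle$ and lowering operator $\sigma=(X+iY)/2$. We use the delayed-feedback Hamiltonian of [1, 9], with a resonant drive of complex amplitude $\Omega(t)$:

$$
\begin{aligned}
H(t)&=H_A(t)+i\Big[\big(\sqrt{\gamma_L}\,a^\dagger(t)+\sqrt{\gamma_R}\,e^{i\phi}a^\dagger(t-\tau)+\sqrt{\gamma_0}\,a_0^\dagger(t)\big)\sigma-\text{h.c.}\Big],\\
H_A(t)&=\tfrac12\big(\Omega(t)\sigma^\dagger+\text{h.c.}\big).
\end{aligned}\tag{1}
$$

Here $\tau$ and $\phi$ are the round-trip delay and phase, $a$ is the guided field, $a_0$ is a loss channel, and $\gamma=\gamma_L+\gamma_R+\gamma_0$. The atom starts in $|0\rangle$ and all fields start in the vacuum.

The outgoing field $b_{\rm out}$ is split equally into four arms with delays $0,d,2d,3d$, which recombine on a Fourier multiport:

$$
b_c(t)=\frac14\sum_{m=0}^{3}i^{-cm}\,b_{\rm out}(t-md)+\text{vacuum inputs},\qquad c=0,1,2,3.\tag{2}
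$$

This is a passive, time-invariant spectral filter. Each port ends in a photon counter of efficiency $\eta$. We call the device *lossless* if $\gamma_L=\gamma_R=\gamma/2$ and $\eta=1$.

A *controller* is a clocked, randomized classical computer. At each tick it reads the counts and chooses the pulses for the next tick.

A *circuit* of width $n$ and depth $D$ acts on a line of $n$ qubits prepared in $|0^n\rangle$. Each layer consists of disjoint operations: single-qubit Clifford gates, $T=\mathrm{diag}(1,e^{i\pi/4})$, controlled-$Z$ gates on neighbours, and resets to $|0\rangle$. All qubits are finally measured in the computational basis. Such circuits are universal.

### 2.2 Universality with the saturable atom

**Theorem 1 (Universal quantum computation with explicit resources).** *Consider the lossless device, with any $\gamma>0$ and any $\phi$. Let $n,D\ge1$, $0<\epsilon\le\frac12$ and $\Lambda=\ln(nD/\epsilon)$. There is an operating point, depending only on $\gamma,n,D,\epsilon$, with the following resources:*

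- *Mirror: the delay is $\tau=O(n\Lambda/\gamma)$.*
- *Filter and laser: $1/(\gamma d)$ and $\max|\Omega|/\gamma$ are polynomial in $nD/\epsilon$.*
- *Duration: a run lasts $O(n+D)$ round trips.*

*At this point, for every circuit of width $n$ and depth $D$, a controller running in time polynomial in $nD/\epsilon$ obtains from a single run a string whose distribution is within total variation distance $\epsilon$ of the circuit's output distribution.*

No postselection is used. The loop holds at most $\gamma\tau/2$ photons on average, which is $O(\Lambda)$ per qubit. For $D\ge n$, the run takes $O(\Lambda)$ atomic lifetimes per qubit and layer.

The expensive resource is the ratio of pulse rate to linewidth. It grows as a polynomial whose degree we have not optimized.

### 2.3 A threshold for photon loss

Measure the imperfection of the device by

$$
\xi=\max\big\{|\gamma_L/\gamma-\tfrac12|,\ |\gamma_R/\gamma-\tfrac12|,\ 1-\eta\big\}.
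$$

This covers unguided emission, unequal couplings, loss in the loop and missed clicks (Methods).

**Theorem 2 (Loss threshold).** *There is an absolute constant $\xi_0>0$ such that, whenever $\xi\le\xi_0$, Theorem 1 holds for circuits without resets, with $\tau=n\Lambda^{O(1)}\,O(1/\gamma)$ and a duration of $O(n+D)\,\Lambda^{O(1)}$ round trips.*

The controller is never told which photons were lost.

### 2.4 What the atom contributes

A reservoir is a causal input–output device, so a classical replacement must respond to inputs as they arrive. Call a randomized classical algorithm an *emulator* if it receives the pulses tick by tick and returns each tick's counts before seeing the next pulses. For every polynomial-time controller, its transcript must be within total variation distance $1/10$ of the device's. It is *efficient* if its running time is polynomial in the length of the run, measured in units of $d$, and in $d\max|\Omega|$.

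**Corollary 1 (No classical replacement).** *If the device with $\xi\le\xi_0$ has an efficient emulator, then* BPP = BQP.

*Proof.* Take circuits that decide a BQP language with error at most $1/10$. Connect the controller of Theorem 2, at $\epsilon=1/10$, to the emulator. The result is a classical polynomial-time algorithm with error at most $3/10$. ∎

Suppose instead that the atom is replaced by a linear oscillator. The light is then in a coherent state, and counting part of it leaves the rest unchanged. For every controller the counts are conditionally Poissonian, with means given by a linear delay equation, so emulation is efficient. The filter, counters and feedback therefore supply no quantum advantage without the atom's saturation.

## 3 Discussion

The geometry proposed in [1] as a hardware floor for temporal learning also supports arbitrary quantum computation. No atomic coherence has to outlast the radiative lifetime, because the information resides in the fluorescence travelling to the mirror and back. Table 1 locates the result.

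| Construction | Emitters | Optical control besides the drive lasers |
|---|---|---|
| Santos et al. [8] | one three-level emitter per qubit | removable beam splitters |
| Pichler et al. [3] | one four-level emitter | adaptive measurement bases |
| Bartlett et al. [4] | one three-level atom in a cavity | optical switches |
| **This work** | **one two-level atom** | **none** |

*Table 1. Universal constructions compared.*

The way the device is operated differs from [1] in three respects. The laser phase is modulated, filtered photon counting replaces homodyne detection, and the counts are fed back to the laser. The theorems say nothing about the mean homodyne signal of an open-loop reservoir.

Two questions remain open. The first is whether error correction can also absorb the errors of a constant pulse rate, leaving the mirror distance as the only growing resource. The second is whether universality survives removal of the filter.

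## 4 Methods

### 4.1 Hamiltonian with non-Markovian feedback

On an interval shorter than $\tau$, the modes $a(t)$ and $a(t-\tau)$ are independent. Equation (1) there defines a unitary Hudson–Parthasarathy evolution with bounded coefficients [10]. The full evolution is the product of these unitaries. Neither the memory nor the photon number is truncated.

Loss in the loop is a beam splitter with a vacuum input. Moving it ahead of the atom, where both inputs are vacuum, transfers the lost fraction of $\gamma_L$ to $\gamma_0$. Theorem 2 thus constrains the total loss per round trip.

We retain the idealizations of [1]: two levels, the rotating-wave approximation, flat coupling and a classical drive. These must hold across the bandwidth of the pulses. We also neglect the controller's latency.

### 4.2 Logic of the universality proof

We cut the run into slots slightly longer than $\tau$ and regard the atom in each slot as a separate qubit, called a *row*. Lemma 1 expresses the output light through the dynamics of this chain. Lemma 2 shows that fast pulse patterns reduce that dynamics to a simple jump process. Lemma 3 extracts gates from the jumps, up to Pauli errors that the clicks reveal.

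A row's errors are fully known only to the rows above it. Lemma 4 therefore moves the register upward after each layer and corrects the errors on arrival. With loss, the same construction yields a circuit with independent local noise, to which the one-dimensional threshold theorem [11] applies.

---

# Supplementary Information

## S.1 Unrolling the Feedback Loop

**Time scales.** Time is divided into *steps* of length $d$, *blocks* of length $h$ and *windows* of length $W$. We take $h/2$ to be a multiple of $4d$, $W$ a multiple of $h$, and $\tau$ a multiple of $W$. The controller ticks once per half-block. Put $\lambda=6W$ and assume $\tau\ge\lambda$.

**Rows.** For $j=1,\dots,R$, *slot* $j$ is the interval $[(j-1)(\tau+\lambda),\,j(\tau+\lambda)]$. Within it we use the *chain time* $s=t-(j-1)\tau$, which ranges over

$$
I_j=[(j-1)\lambda,\ \tau+j\lambda].
$$

Row $j$ is a qubit representing the atom in slot $j$. It is *present* for $s\in I_j$. All chain times lie in $[0,s_*]$, where $s_*=\tau+R\lambda$.

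**The frame of the drive.** Let $F(t)\in SU(2)$ solve $i\dot F=H_AF$ with $F(0)=1$, and describe the system by $F^\dagger\psi$. The drive disappears and $\sigma$ becomes $F^\dagger\sigma F$. We use two freedoms.

First, at a window boundary we may redefine $F$ as $FU^\dagger$. This multiplies the framed state by $U$, and is how we apply a single-qubit gate.

Second, three pulses about the axes $x,y,x$ steer $F$ to any desired value, up to sign. We place them in the first $\nu d$ of each step, called the *ramp*, which requires $|\Omega|\le6\pi/(\nu d)$. The laser is off for the rest of the step.

Let $S_j(s)=e^{ij\phi}F^\dagger\sigma F$, acting on row $j$, for $s\in I_j$. Set $S_j=0$ at other times, and $S_0=S_{R+1}=0$. After each ramp, $S_j$ can be any phase multiple of $\sigma$ or of $\sigma^\dagger$.

**The chain.** Introduce guided channels $j=1,\dots,R+1$ and loss channels $j'=1',\dots,R'$. Define

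$$
\begin{gathered}
J_j=\sqrt{\gamma_L}\,S_{j-1}+\sqrt{\gamma_R}\,S_j,\qquad J_{j'}=\sqrt{\gamma_0}\,S_j,\\
K=-\sum_{j=1}^R\Big(\frac\gamma2S_j^\dagger S_j+\sqrt{\gamma_L\gamma_R}\,S_j^\dagger S_{j-1}\Big).
\end{gathered}\tag{S1}
$$

With $b$ ranging over all channels, $K+K^\dagger=-\sum_bJ_b^\dagger J_b$, $\|K\|\le R\gamma$ and $\|J_b\|\le\sqrt{2\gamma}$. Let $N(s,s')$ be the propagator generated by $K$, with the single-qubit gates inserted at their chain times. It is a contraction.

A photon leaving the device during slot $j$ is assigned to channel $j$ if it enters the filter, and to channel $j'$ if it is lost.

We insert $2R+1$ projections, called *checks*, into the evolution. They belong to the analysis only, and Lemma 2 removes them.

- (a) At time $\lambda$ after the start of each slot, project onto the vacuum the light sent toward the mirror since that start.
- (b) At the end of each slot, project the framed atom onto $|0\rangle$.
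- (c) After slot $R$, project the loop onto the vacuum.

The following is a staggered, amplitude-level form of the mapping of [6, 7].

**Lemma 1 (Unrolling).** *Fix the drive and the gates. With the checks inserted, the amplitude for exactly $k$ photons to leave, in channels $b_1,\dots,b_k$ at chain times $s_1<\dots<s_k$, is*

$$
\langle0^R|\,N(s_*,s_k)J_{b_k}(s_k)\cdots N(s_2,s_1)J_{b_1}(s_1)N(s_1,0)\,|0^R\rangle,\tag{S2}
$$

*up to a phase depending only on $b_1,\dots,b_k$.*

*Proof.* In slot $j$, label the modes leaving for the mirror as channel $j+1$ and the returning modes as channel $j$, indexed by chain time. A mode leaving at $s\ge j\lambda$ returns in slot $j+1$ at the same chain time, so the labels agree.

A mode leaving at $s<j\lambda$ returns within slot $j$, after check (a) has put it in the vacuum. We may therefore treat it as two modes. One belongs to channel $j+1$ and is projected onto the vacuum. The other is a fresh vacuum mode of channel $j$.

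Absorb the phase $e^{-i(j-1)\phi}$ into channel $j$ and $e^{-ij\phi}$ into channel $j'$. Write $B_b$ for the annihilation process of channel $b$. Slot $j$ then acts by the unitary $V_j(s_*)$ on row $j$ and the fields, where between gates

$$
dV_j=\Big[\big(\sqrt{\gamma_R}\,dB_j^\dagger+\sqrt{\gamma_L}\,dB_{j+1}^\dagger+\sqrt{\gamma_0}\,dB_{j'}^\dagger\big)S_j-\text{h.c.}-\frac\gamma2S_j^\dagger S_j\,ds\Big]V_j .
$$

By check (b), the operator applied to the fields is

$$
\langle0|V_R|0\rangle\cdots\langle0|V_1|0\rangle=\langle0^R|V|0^R\rangle,\qquad V=V_R\cdots V_1 .
$$

The other checks act on modes that no later $V_j$ touches, so they can be postponed to the end.

Each $V_j(s)$ commutes with operators of other rows and with future field increments. In the quantum Itô product rule for $V$, the only additional terms are

$$
\big(-\sqrt{\gamma_R}\,S_j^\dagger dB_j\big)\big(\sqrt{\gamma_L}\,S_{j-1}dB_j^\dagger\big)=-\sqrt{\gamma_L\gamma_R}\,S_j^\dagger S_{j-1}\,ds .
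$$

Hence $dV=\big[\sum_b(J_b\,dB_b^\dagger-J_b^\dagger dB_b)+K\,ds\big]V$. On the vacuum the $dB_b$ terms vanish, and iteration in the $dB_b^\dagger$ terms gives (S2). The postponed checks remove precisely the components containing a photon that did not leave the device. ∎

## S.2 Pulse Patterns and the Jump Model

### S.2.1 Two modes of operation

Let $l=\lfloor s/d\rfloor$ be the step index. During a block, each present row is in one of two modes. Outside the ramps,

$$
S_j=i^{-a_jl}\,\sigma\quad(\textit{decay}),\qquad
S_j=\zeta_j\,i^{-a_jl}\,\frac{X+i(-1)^lY}{2}\quad(\textit{hold}).\tag{S3}
$$

Both are realizable, since the hold pattern alternates between phase multiples of $\sigma$ and $\sigma^\dagger$. It is a phase-cycled $\pi$-pulse train of the kind used in dynamical decoupling [12].

Some disjoint pairs $(j-1,j)$ of holding rows are declared *linked*. The upper row of a linked pair has $\zeta_j=i$ in the first half-block and $\zeta_j=-i$ in the second. Otherwise $\zeta_j=1$. Finally, $a_1=0$ and

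$$
a_j=\begin{cases}a_{j-1}&\text{if $(j-1,j)$ is linked,}\\ 1-a_{j-1}&\text{otherwise.}\end{cases}
$$

Thus the upper row alone makes or breaks a link.

Within a half-block, expand the pattern as $J_b=\sum_{c=0}^3i^{-cl}J_{b,c}$, and call $c$ the *line*. A decaying row contributes $\sigma$ on line $a_j$. A holding row contributes $X$ on line $a_j$ and $Y$ on line $a_j+2$. Unlinked neighbours therefore use disjoint lines.

The filter separates the lines. If $s$ is outside the ramps and at least $3d$ into its half-block, then

$$
\frac14\sum_{m=0}^3i^{-cm}J_b(s-md)=i^{-cl}J_{b,c}.\tag{S4}
$$

Now average $K$ over a block, using the patterns (S3) throughout. For an unlinked pair, $S_j^\dagger S_{j-1}$ averages to zero over four steps because the lines are disjoint. For a linked pair it cancels between the half-blocks. For a holding row, $S_j^\dagger S_j$ averages to $\frac12$. The average is therefore

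$$
\bar K=-\frac\gamma2\sum_{j\ \rm decaying}\sigma_j^\dagger\sigma_j-\frac\gamma4\,\#\{\text{holding rows}\}=-\frac12\sum_{b,c}J_{b,c}^\dagger J_{b,c}.\tag{S5}
$$

The last equality holds in each half-block, since the cross terms of a linked pair are proportional to $\zeta_j+\bar\zeta_j=0$.

### S.2.2 Admissible programs

A *program* chooses the modes and links for each block and the gates for each window boundary. Its choices depend on random bits and on counts registered at earlier chain times, resolved by channel, port and half-block. For a given time $W'$, the program is *admissible* if:

- **(A1)** The mode and gates of row $j$, and whether $(j-1,j)$ is linked, use counts from channels $1,\dots,j$ only.
- **(A2)** Each row decays undisturbed during the first $\lambda$ and the last $W'$ of its life. Row $R$ does so throughout.

By (A1), a physical controller can run the program. When it drives row $j$ at chain time $s$, it has seen the lower channels in full and channel $j$ up to $s$. This also determines $a_j$.

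The *jump model* of a program is the quantum jump process in chain time on $R$ qubits, started in $|0^R\rangle$. It has jump operators $J_{b,c}$, the chosen gates, and no Hamiltonian. A jump in a guided channel is registered with probability $\eta$.

By (A2), the jump model has no jumps in channel $R+1$, and none in channel $j$ outside $I_j$. Its final state has weight at most $Re^{-\gamma W'}$ outside $|0^R\rangle$.

### S.2.3 The device realizes the jump model

**Lemma 2 (Realization).** *Put $x=R\gamma h$, $Q=R\gamma s_*$ and $\beta=Q\sqrt x+Re^{-\gamma W'}$. Suppose $\nu\le\sqrt x$ and $d\le h\sqrt x$. For every admissible program and all $\gamma_L,\gamma_R,\gamma_0,\eta$, the registered counts of the device and of the jump model differ in total variation by $O(\sqrt R\,\beta^{1/4})$.*

*Proof.* We compare amplitudes on a set of good records, then use normalization to dispose of everything else. We may assume $\beta\le1/13$. Since $x\le Q$, this gives $x\le1$.

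Imagine that the lost light passes through a second filter onto counters hidden from the controller. A *record* $r$ lists the channel, port and chain time of every photon, registered or not. Fix the program's random bits and the coins that decide which photons are missed. All bounds will be uniform in these, and the record now determines the drive.

Attach the phases $i^{-cl}$ of (S4) to the jump operators, which does not change the statistics. Let $\Psi^0(r)$ be the unnormalized final state of the jump model, so that $\|\Psi^0(r)\|^2$ is the density of $r$. Write $\|\cdot\|_2$ for the $L^2$ norm over records.

*Step 1: good records.* Call $r$ *good* if each block of chain time contains at most one photon, and no photon lies in a ramp or in the first $3d$ of a half-block. By (S5), the total jump rate is at most $R\gamma$. There are $Q/x$ blocks, so

$$
\|\Psi^0\mathbf 1_{\rm bad}\|_2^2\le\frac Qx\cdot\frac{x^2}2+Q\Big(\nu+\frac{6d}h\Big)\le8Q\sqrt x .
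$$

*Step 2: comparison block by block.* Measure time from the start of a block, after any gates. For the good outcomes of that block define

$$
\begin{aligned}
A_\emptyset&=N(h,0),&A_{b,c,s}&=\frac14\sum_{m=0}^3i^{-cm}N(h,s-md)\,J_b(s-md)\,N(s-md,0),\\
A^0_\emptyset&=e^{h\bar K},&A^0_{b,c,s}&=e^{(h-s)\bar K}\,i^{-cl}J_{b,c}\,e^{s\bar K}.
\end{aligned}
$$

For good $r$, $\Psi^0(r)$ is the product of the gates and the operators $A^0$, applied to $|0^R\rangle$. Define $\Psi(r)$ in the same way from the operators $A$, and put $\Psi(r)=0$ for bad $r$.

The operators of a block depend only on the record in earlier blocks. This includes the first ramp of a row. That ramp starts from the frame left by the previous row, which is fixed up to sign because that row ends its life decaying, with no row present below it.

Since $N$ is contractive, $\|N(h,0)-1-\int_0^hK\|\le x^2/2$. Likewise $\|e^{h\bar K}-1-h\bar K\|\le x^2/2$. The ramps give $\|\int_0^hK-h\bar K\|\le2\nu x$. Hence

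$$
\|A_\emptyset-A^0_\emptyset\|\le3x^{3/2}.
$$

Replacing the propagators by the identity changes each of $A_{b,c,s}$ and $A^0_{b,c,s}$ by at most $x\sqrt{2\gamma}$. After this replacement they agree, by (S4). There are at most $12R$ pairs $(b,c)$, so

$$
\sum_{b,c}\int\|A_{b,c,s}-A^0_{b,c,s}\|^2\,ds\le12Rh\cdot8\gamma x^2=96x^3 .
$$

Regard each family as one linear map from states to square-integrable, state-valued functions of the block's good outcomes. The two maps differ by at most $13x^{3/2}$, and the $A^0$ map is a contraction by (S5). Both statements hold for every earlier record. Telescoping over the blocks gives

$$
\|\Psi-\Psi^0\mathbf 1_{\rm good}\|_2\le(1+13x^{3/2})^{Q/x}-1\le26Q\sqrt x .
$$

*Step 3: identification with the device.* Keep the detected light as a quantum register instead of measuring it. The controller's action becomes a unitary controlled by photon numbers in modes that no longer evolve. The run is then a single unitary evolution with final state $\Phi$. Its component $\Phi(r)$ is the same as under the fixed drive selected by $r$, and $\|\Phi(r)\|^2$ is the device's density of $r$.

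Let $\tilde\Phi$ be the final state with the checks inserted, followed by one more projection requiring empty filters and a good record. By (2), its amplitude on $r$ is a sum of the amplitudes (S2), with each photon's time moved back by $md$ and weighted by $i^{-cm}/4$.

For a good record, these shifts keep every photon in its own half-block, and different photons lie in different blocks. The sum therefore factorizes into the operators $A$. Thus

$$
\|\tilde\Phi(r)\|=|\langle0^R|\Psi(r)\rangle|,
$$

except on records with a photon in channel $R+1$, or in channel $j$ outside $I_j$. On those records both $\tilde\Phi$ and $\Psi^0$ vanish.

By Steps 1 and 2 and (A2), the functions $r\mapsto\|\tilde\Phi(r)\|$ and $r\mapsto\|\Psi^0(r)\|$ are within $L^2$ distance

$$
\theta=26Q\sqrt x+(8Q\sqrt x)^{1/2}+(Re^{-\gamma W'})^{1/2}=O(\sqrt\beta).
$$

*Step 4: removal of the checks.* In particular $\|\tilde\Phi\|\ge1-\theta$. Let $e_i$ be the norm of the component discarded by the $i$-th of the $p=2R+2$ projections. Unitarity gives $\sum_ie_i^2=1-\|\tilde\Phi\|^2\le2\theta$. Therefore

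$$
\|\Phi-\tilde\Phi\|\le\sum_ie_i\le\sqrt{2p\theta}.
$$

Total variation is bounded by the $L^2$ distance between the square roots of the densities. That distance is at most $\theta+\sqrt{2p\theta}=O(\sqrt R\,\beta^{1/4})$. ∎

## S.3 Proof of Universality

In this section the device is lossless. By Lemma 2 it suffices to work in the jump model.

### S.3.1 Gates from spontaneous emission

In each window, partition the present rows into *cells* of three kinds.

- A *hold cell* is one unlinked holding row.
- A *decay cell* is one decaying row.
- A *gate cell* is a pair $(j-1,j)$ of holding rows, initially linked. Let $n_X$ and $n_Y$ count its clicks in channel $j$, at ports $a_j$ and $a_j+2$, while it is linked. At the first block boundary with $n_X$ odd and $n_Y$ even, the link is broken for the rest of the window.

The stopping rule satisfies (A1). Every jump operator acts within a single cell, and its channel and port identify that cell. The numbers $a_j$ only relabel ports. The evolution over a window is therefore a tensor product over cells.

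Put $G=e^{i\pi X\otimes X/4}$ and $\delta=e^{-\gamma W/7}+\gamma^2Wh$. We ignore global phases.

**Lemma 3 (Cells).** *Consider a cell whose top row is $j$.*

1. *A hold cell applies a Pauli operator.*
2. *A gate cell applies $G$ followed by a Pauli operator, except on an event of probability $O(\delta)$, independently of the input state.*
3. *A decay cell measures its row in the computational basis and resets it, with error $O(e^{-\gamma W/2})$ in diamond norm.*

*The Pauli operators and the outcome can be computed efficiently from the counts in channels $\le j+1$.*

*Proof.* In a hold cell the jump operators are multiples of $X$ and $Y$, and the evolution between jumps is a scalar by (S5). This proves (1).

In a decay cell every jump operator is a multiple of $\sigma$, with total rate $\gamma$. The no-click operator is $|0\rangle\langle0|+e^{-\gamma W/2}|1\rangle\langle1|$. This proves (3).

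In a gate cell, all jumps are Pauli operators except those in channel $j$ while the link is on. These occur at rate $\gamma/4$ each and apply

$$
\frac{X_{j-1}\pm iX_j}{\sqrt2}=X_{j-1}G^{\pm1},\qquad
\frac{Y_{j-1}\pm iY_j}{\sqrt2}=Y_{j-1}G_Y^{\pm1},
$$

where $G_Y=e^{i\pi Y\otimes Y/4}$ and the half-block fixes the sign. They are the entangling jumps of [8]. All jumps are unitary, so their statistics do not depend on the state.

The operators $G$ and $G_Y$ commute, normalize the Pauli group, and square to Pauli operators. The cell therefore applies $G^{n_X}G_Y^{n_Y}$ times a Pauli operator, which is determined by the ordered list of jumps.

The cell's total jump rate is $\gamma$. Two of its jumps share a block with probability at most $\gamma^2Wh/2$. Otherwise the counts determine the order, and the link is broken before any further jump once $(n_X,n_Y)\equiv(1,0)\bmod2$.

Until then, the parities perform a random walk on a 4-cycle at rate $\gamma/4$ in each direction. Removing the target vertex leaves a symmetric $3\times3$ generator with largest eigenvalue $-(2-\sqrt2)\gamma/4<-\gamma/7$. The target is missed with probability at most $\sqrt3\,e^{-\gamma W/7}$. This proves (2).

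Only channels $\le j+1$ carry jumps of the cell or affect their port labels. ∎

Up to single-qubit Clifford gates, $G$ is a controlled-$Z$ gate. A swap of neighbouring rows thus takes three windows. Pauli byproducts are tracked classically, as usual [13].

### S.3.2 The drifting register

Tracking alone does not suffice, because $T$ turns a Pauli error into a Clifford error that must be corrected. By (A1), row $j$ cannot correct its own error, which depends on channel $j+1$. We let a higher row do it.

**Lemma 4 (Drifting register).** *Let $R=3D+2n$ and $\tau=(2n+4)\lambda+W'$, with $W'$ a multiple of $W$. Every circuit of width $n$ and depth $D$ has an admissible, efficiently computable program whose jump model samples its output with error $O(nD\delta+ne^{-\gamma W'})$.*

*Proof.* Round $k=0,\dots,D-1$ executes one layer. It occupies the 18 windows of

$$
[(2n+2+3k)\lambda,\ (2n+5+3k)\lambda].
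$$

At its start, qubit $i$ sits on row $\rho_i=3k+2i-1$, so data rows alternate with empty rows. Unless instructed otherwise, data rows hold during the rounds and all other rows decay.

First suppose that every cell acts as in Lemma 3 without error. We maintain the following invariant.

> At the start of a round, the data rows carry the correct state, acted on by $\bigotimes_iP_i$. Each $P_i$ is a Pauli operator determined by earlier counts in channels $\le\rho_i+1$.

It holds initially with $P_i=1$. Each round has three stages.

*Compute (nine windows).* Apply single-qubit gates directly, and implement a reset by one decay window. For a controlled-$Z$ on rows $\rho$ and $\rho+2$, swap $(\rho,\rho+1)$, apply the gate to $(\rho+1,\rho+2)$, and swap back. This takes seven windows.

The error on qubit $i$ is now a single-qubit Clifford operator $E_i$. After a $T$ gate it is a Pauli operator times $TP_iT^\dagger$, and in every other case it is a Pauli operator. It is determined by channels $\le\rho_i+3$. The extreme case is the lower qubit of a controlled-$Z$ gate.

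*Shift (nine windows).* For $m=0,1,2$ in turn, swap $(\rho_i+m,\rho_i+m+1)$ for all $i$ in parallel. The pairs are disjoint and each destination is empty. Qubit $i$ arrives on row $\rho_i+3$ with error $P_i'E_i$, where $P_i'$ is a Pauli operator determined by channels $\le\rho_i+4$.

*Correct.* Row $\rho_i+3$ applies $E_i^\dagger$, which (A1) permits. The remaining error $E_i^\dagger P_i'E_i$ is a Pauli operator determined by channels $\le\rho_i+4$. The invariant is restored.

After the last round, the data rows decay. The $i$-th output bit records whether the corresponding row then produces a click, and is flipped if $P_i\in\{X,Y\}$.

It remains to check (A2). Round $k$ uses only rows with $3k+1\le j\le3k+2n+2$. For such a row, the round starts no earlier than $j\lambda$, when the first $\lambda$ of its life is over. The round ends no later than

$$
(2n+4+j)\lambda=\tau+j\lambda-W',
$$

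which is $W'$ before the end of its life. The highest row used is $R-1$.

There are $O(nD)$ gate and reset cells, each with error $O(\delta)$. Each final measurement errs with probability at most $e^{-\gamma W'}$. Adding these errors proves the lemma. ∎

### S.3.3 Parameter selection

Let $c_0$ be a sufficiently small absolute constant, and choose the parameters in this order.

1. Take $R=3D+2n$ and $W=W'=O(\Lambda/\gamma)$, with $nDe^{-\gamma W/7}\le c_0\epsilon$ and $Re^{-\gamma W'}\le c_0\epsilon^4/R^2$.
2. Take $\tau=(12n+25)W$, as Lemma 4 requires. This fixes $Q$.
3. Take the largest $h$ of the form $W/\text{integer}$ with $nD\gamma^2Wh\le c_0\epsilon$ and $Q\sqrt x\le c_0\epsilon^4/R^2$.
4. Take $\nu=\sqrt x$ and $d=h/(8\lceil x^{-1/2}\rceil)$.

Lemmas 2 and 4 each contribute an error of at most $\epsilon/2$. Both $1/(\gamma d)$ and $\max|\Omega|/\gamma\le6\pi/(\nu\gamma d)$ are polynomial in $nD/\epsilon$, as is the number of pulses. The run lasts $R(\tau+\lambda)\le2R\tau$. This proves Theorem 1. ∎

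## S.4 Proof of the Loss Threshold

We use the threshold theorem of Aharonov and Ben-Or, in its form for general noise, any universal gate set and one dimension (Secs. 8, 9 and 11 of the arXiv version of [11]). A *location* is a gate, a reset or an idle qubit in one layer.

> **Threshold theorem [11].** There is a constant $p_c>0$ with the following property. Every circuit without resets can be efficiently converted into a circuit on a line, with resets, whose width and depth are larger by factors polylogarithmic in $nD/\epsilon$. Suppose each of its locations is accompanied by a separate channel on that location's qubits, within $p_c$ of the identity in diamond norm. Then its output, decoded by majority votes, is within $\epsilon$ of the original output distribution.

Run the program of Lemma 4 on the converted circuit, at accuracy $\epsilon/2$. The controller treats the registered counts as if nothing were lost. We must show that the resulting noise has the independent form required above.

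**Cells with loss.** For general rates, every jump operator still acts within one cell, so the evolution still factorizes over cells. Describe a cell by a Lindblad evolution of its rows together with a classical register of its counts.

Compared with the lossless cell, the guided jump operators change by $O(\xi\sqrt\gamma)$. Lost and missed photons add terms of total rate $O(\xi\gamma)$. The generators thus differ by $O(\xi\gamma)$ in diamond norm. By Duhamel's formula and Lemma 3, each cell, including its classical output, is within $O(\delta+\xi\gamma W)$ of its error-free version.

**Removing memory.** Errors at different locations could be correlated through the stored operators $P_i$ or through the empty rows. Two randomizations prevent this, in the spirit of randomized compiling [14].

1. Before an empty row enters a swap, apply to it a uniformly random Pauli operator that is never used again. The row becomes maximally mixed and independent of everything else.
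2. Before each round, and before the final readout, apply a uniformly random Pauli operator to each data row and multiply it into $P_i$. Retain only the product.

Both preserve admissibility. Define the *logical state* by undoing the controller's $P_i$ on the data rows. After the second randomization, the $P_i$ are uniform, mutually independent, and independent of the logical state.

A round now acts on the logical state by a tensor product of channels, one for each location of the layer. Such a channel applies fresh random $P_i$, runs the location's own cells with maximally mixed empty rows, and undoes the error computed from those cells' counts. It involves $O(1)$ cells, so it is within

$$
\delta'=O(\delta+\xi\gamma W)
$$

of the intended operation.

For a unitary location, this channel is the intended gate followed by a channel within $\delta'$ of the identity. At a reset, the incoming $P_i$ is discarded, so the channel prepares a fixed state within $\delta'$ of $|0\rangle$. That state is obtained from $|0\rangle$ by a rotation and a depolarization of size $O(\delta')$, so this channel has the required form too.

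Finally, the random $P_i$ turns a missed readout click into an independent symmetric bit flip, of probability $O(\xi+e^{-\gamma W'})$. We absorb it into the last layer.

**Parameters.** Choose $\gamma W$ to be a large absolute constant and then $\xi_0$ to be a small one. For $W'\ge W$ and $\gamma h$ below an absolute constant, all these channels are within $p_c$ of the identity. The jump model then has output error at most $\epsilon/2$.

Lemma 2 was proved for arbitrary losses. Choose $W'=O(\gamma^{-1}\ln(R/\epsilon))$, a multiple of $W$, and then choose $h,\nu,d$ as in Sec. S.3.3. The device is then within $\epsilon/2$ of its jump model. The formulas for $\tau$ and $R$ in Lemma 4, applied to the converted circuit, give the stated resources. This proves Theorem 2. ∎
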